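# TWO TEST MATRICES: A SHORT PROOF OF MATRIX-SIGN ALIGNMENT FOR ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonalized zeroth-order (ZO) methods step along the polar factor of a noisy gradient estimate. The main theorem of the AGOZO paper (Anonymous, 2026) bounds the expected alignment of this step with the true gradient. Its proof differentiates the polar map and controls the derivative through the extreme singular values of shifted Gaussian matrices. We give a short, self-contained proof that needs neither ingredient. The polar factor maximizes a linear function over the operator-norm ball, and comparing it with two explicit points of that ball gives both bounds. The only random-matrix input is the mean of an inverse Wishart matrix, which we derive. The argument also strengthens the theorem: it relaxes the required aspect ratio from 16 to 7 and shows that the spectrum-sensitive lower bound is tight, up to explicit constants, at every query budget.

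## 1 INTRODUCTION

ZO fine-tuning builds gradient estimates from loss values along random directions (Malladi et al., 2023). For matrix parameters, ZO-Muon (Lang et al., 2026) and AGOZO (Anonymous, 2026) replace the estimate $\widehat S$ of a projected gradient $S\in\mathbb R^{m\times r}$ by its polar factor $\operatorname{msign}(\widehat S)$. The first-order decrease of the loss is then proportional to $\langle S,\operatorname{msign}(\widehat S)\rangle$.

Theorem 4.1 of Anonymous (2026) bounds the mean of this alignment for $q$ Gaussian queries. In its lower bound, the contribution of each singular value grows like $\sqrt{q/(m+r)}$ and then saturates. Its upper bound matches when no mode has saturated or when all have. Both are proved by estimating the derivative of the alignment in the signal strength and integrating.

Our proof uses a direct comparison. Up to scale, the estimate is $X+D$, with symmetric noise $X$ and a diagonal signal $D$. Start from the polar factor of the noise alone, and tilt its $j$th column toward the signal by an amount $b\in[0,1]$. On average, the inner product with $X+D$ gains about $d_jb$ and loses about $\sqrt m\,b^2$. The best tilt therefore gains about

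$$\min\{d_j,\ d_j^2/\sqrt m\},$$

which is the saturation law. The polar factor of $X+D$ does at least as well as this tilted matrix, which gives the lower bound. It also does at least as well as the untilted one. This limits how far it can move, which gives the upper bound.

**Contributions.** (i) We prove a deterministic two-sided comparison for polar factors (Section 3). (ii) We deduce the full alignment theorem from four elementary expectations (Section 4.1). (iii) The same steps establish tightness under partial saturation, which Anonymous (2026, Appendix I.3) leaves open, and cover shared queries (Section 4.2). The whole proof consists of Section 3, Appendix C.1, and Lemma D.1. Limitations are in Appendix A, and Appendix B credits the ideas we reuse.

## 2 THE ORTHOGONALIZED ESTIMATOR

Write $\langle Y,K\rangle=\operatorname{tr}(Y^\top K)$. For a compact SVD $Y=U\Sigma V^\top$, set $\operatorname{msign}(Y)=UV^\top$. This map is odd, ignores positive scaling, and commutes with orthogonal transformations on either side.

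Given a nonzero $S\in\mathbb R^{m\times r}$ and an integer $q\ge1$, the estimator is

$$\widehat S=\frac1q\sum_{i=1}^q\langle S,R_i\rangle R_i, \tag{1}$$

where the $R_i$ are independent $m\times r$ matrices with i.i.d. $N(0,1)$ entries. We call an $m\times r$ matrix *diagonal* if its $(i,j)$ entry vanishes for $i\ne j$, and a *contraction* if its operator norm is at most one.

## 3 GEOMETRIC FOUNDATIONS

This section is deterministic and uses one property of the polar factor.

### 3.1 The polar factor as a maximizer

The matrix $\operatorname{msign}(Y)$ is a contraction, and every contraction $K$ satisfies

$$\langle Y,K\rangle=\sum_i\Sigma_{ii}\,u_i^\top Kv_i\le\|Y\|_*=\langle Y,\operatorname{msign}(Y)\rangle. \tag{2}$$

### 3.2 Two test matrices

For $X\in\mathbb R^{m\times r}$ of full column rank, put

$$H=(X^\top X)^{1/2},\qquad P=\operatorname{msign}(X)=XH^{-1},\qquad \Pi=I_m-PP^\top. \tag{3}$$

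Then $P^\top P=I_r$, and $\Pi$ is an orthogonal projection with $\Pi P=\Pi X=0$.

**Proposition 3.1** (Polar comparison)**.** *Let $D\in\mathbb R^{m\times r}$ be diagonal with entries $d_1,\dots,d_r\ge0$, and let*

$$\delta=\langle D,\operatorname{msign}(X+D)-P\rangle.$$

*For all $b_1,\dots,b_r\in[0,1]$,*

$$\sum_{j=1}^r\Big[d_jb_j\Pi_{jj}-b_j^2\,(H_{jj}+d_jP_{jj})\Big]\ \le\ \delta\ \le\ \sum_{j=1}^r\min\big\{4d_j,\ 2d_j^2(H^{-1})_{jj}\big\}. \tag{4}$$

*Proof.* Let $Q=\operatorname{msign}(X+D)$.

*Lower bound.* Let $B\in\mathbb R^{m\times r}$ be diagonal with entries $b_j$, and take the test matrix

$$K=P(I-B^\top B)+\Pi B.$$

It is a contraction, because

$$K^\top K=(I-B^\top B)^2+B^\top\Pi B\preceq(I-B^\top B)+B^\top B=I.$$

Applying (2) first to $X$ and then to $X+D$ gives

$$\delta\ \ge\ \langle X+D,\,Q-P\rangle\ \ge\ \langle X+D,\,K-P\rangle=\langle X+D,\ \Pi B-PB^\top B\rangle.$$

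Since $\Pi X=0$ and $P^\top X=H$, the last expression is the left side of (4).

*Upper bound.* With $P$ as the test matrix for $X+D$, (2) gives $\langle X,P-Q\rangle\le\delta$. Put $\Delta=Q-P$. Since $Q^\top Q\preceq I$ and $\operatorname{tr}H=\langle X,P\rangle$,

$$\operatorname{tr}(\Delta H\Delta^\top)=\operatorname{tr}(HQ^\top Q)-2\langle X,Q\rangle+\operatorname{tr}H\le2\langle X,P-Q\rangle\le2\delta. \tag{5}$$

Cauchy–Schwarz applied to row $j\le r$ of $\Delta$ gives $\Delta_{jj}^2\le(H^{-1})_{jj}(\Delta H\Delta^\top)_{jj}$. Hence $\sum_{j\le r}\Delta_{jj}^2/(H^{-1})_{jj}\le2\delta$. Also $\delta=\sum_{j\le r}d_j\Delta_{jj}$, so

$$\delta=2\delta-\delta\le\sum_{j=1}^r\left[2d_j\Delta_{jj}-\frac{\Delta_{jj}^2}{2(H^{-1})_{jj}}\right].$$

Each bracket is at most $4d_j$ because $\Delta_{jj}\le2$, and at most $2d_j^2(H^{-1})_{jj}$ by completing the square. □

The matrices $P$, $\Pi$, and $H$ in (4) depend on $X$ alone. We will therefore need no information about the singular values or column space of $X+D$.

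## 4 MAIN THEORETICAL RESULTS

Averaging (4) determines the expected alignment up to constants. Section 4.1 states the result for one block, and Section 4.2 allows several blocks to share the queries. The proofs are in Appendix C.

**Setting.** Let $\sigma_1\ge\dots\ge\sigma_r\ge0$ be the singular values of $S/\|S\|_F$. For real $t>0$, define

$$\Lambda_t(S)=\|S\|_F\sum_{j=1}^r\sigma_j\min\left\{1,\ \sigma_j\sqrt{\frac t{m+r}}\right\}.$$

### 4.1 Matrix-sign alignment at every query budget

**Theorem 4.1** (Two-sided alignment law)**.** *If $m\ge7r$, then for every nonzero $S\in\mathbb R^{m\times r}$ and every $q\ge1$, the estimator (1) satisfies*

$$\frac1{16}\,\Lambda_q(S)\ \le\ \mathbb E\langle S,\operatorname{msign}(\widehat S)\rangle\ \le\ 4\,\Lambda_q(S). \tag{6}$$

The original theorem, which assumes $m\ge16r$, follows at once.

**Corollary 4.2** (Theorem 4.1 of Anonymous, 2026)**.** *Let $m\ge7r$ and $\Phi_C(x)=x/\sqrt{1+Cx^2}$. With $c=1/16$ and $C=4$,*

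$$c\|S\|_F\sum_{j=1}^r\sigma_j\Phi_C\!\left(\sigma_j\sqrt{\frac q{m+r}}\right)\le\mathbb E\langle S,\operatorname{msign}(\widehat S)\rangle\le\min\left\{C\|S\|_F\sqrt{\frac q{m+r}},\ \|S\|_*\right\}.$$

*Proof.* For $x\ge0$ we have $\Phi_4(x)\le\min\{1,x\}$. Since $\sum_j\sigma_j^2=1$, we also have $\Lambda_q(S)\le\|S\|_F\sqrt{q/(m+r)}$. The bound by $\|S\|_*$ is (2) with $Y=S$. □

The upper bound in (6) can be much smaller than the one in Corollary 4.2. Let $S$ have one singular value equal to $1$ and the others equal to $r^{-2/3}$, and take $q\asymp(m+r)r^{2/3}$. The corollary places the alignment between orders $1$ and $r^{1/3}$. Theorem 4.1 shows that its order is $1$.

### 4.2 Shared queries across layers

When all layers are perturbed together, the other layers add independent Gaussian noise to each directional derivative. Up to constants, this only rescales the query count.

**Theorem 4.3** (Shared-query alignment)**.** *Let $m\ge7r$, $S\ne0$, and $\nu\ge0$. Put $y_i=\langle S,R_i\rangle+\nu z_i$, where the $z_i$ are i.i.d. $N(0,1)$ and independent of the probes. For $\widehat S=q^{-1}\sum_iy_iR_i$ and $\theta=\|S\|_F^2/(\|S\|_F^2+\nu^2)$,*

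$$\frac1{16}\,\Lambda_{\theta q}(S)\ \le\ \mathbb E\langle S,\operatorname{msign}(\widehat S)\rangle\ \le\ 4\,\Lambda_{\theta q}(S).$$

As in Corollary 4.2, this implies both alignment bounds of Anonymous (2026, Theorem F.3).

## 5 CONCLUSION

The alignment law follows from the optimality of the polar factor. Tilting toward a signal direction has a linear gain and a quadratic cost, and a mode saturates when its best tilt reaches constant size. Two test matrices turn this balance into matching bounds for every spectrum and query count.

## A LIMITATIONS AND FUTURE WORK

**Matrix shape.** The tilt uses directions outside the column space of the noise, and a square matrix has none. Like the original theorem, ours therefore needs an aspect condition. Wide matrices with $r\ge7m$ are covered by transposition. We have not optimized the constants $7$, $1/16$, and $4$.

**Scope.** We keep the original model of exact directional derivatives and an exact polar factor. The asymptotic certificate ratio of Anonymous (2026, Theorem 4.4) is a separate result that needs exact leading constants, and we do not reprove it.

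## B RELATED WORK

**The original proof.** The only earlier proof of Corollary 4.2 that we know is in Appendices I and J of Anonymous (2026). We take from it the reduction to a chi-distributed signal plus independent noise, the use of signal-free rows, the role of row leverage, and the scaling inequality for averaging over the signal strength. Everything we need from these is derived below. That paper also uses (2) in its Proposition F.2, to obtain positivity, monotonicity, and the large-$q$ limit, but not the rate.

**Variational arguments for polar factors.** Adding an orthogonal piece to a polar factor is familiar from the subdifferential of the nuclear norm (Watson, 1992) and from matrix completion (Candès & Recht, 2009). At full column rank that subdifferential is a single point, so our test matrix first shrinks $P$ to make room. Inequality (5) is a standard route to perturbation bounds of the type proved by Li (1995); see Bhusal et al. (2026, Appendix F) for a recent proof of such a bound from optimality. We keep the weight $H$ instead of replacing it by its smallest eigenvalue. Writing $\delta=2\delta-\delta$ is the offset device from least-squares analysis (Liang et al., 2015).

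**Sign updates under noise.** A coordinatewise transition between quadratic and linear contributions appears in the analysis of signSGD (Bernstein et al., 2019). For matrices, Xie (2026) computes the linear response of the mean polar factor under isotropic Gaussian noise, with a cubic remainder that is informative at small signal. Li et al. (2026) show that noise keeps the expected polar alignment below its noiseless value and that momentum reduces the gap. These results do not give the law (6).

**Summary of the distinction.** Table 1 lists what replaces each technical step of the original proof. Our argument has no differentiation, tail bound, or good event.

Table 1: The two proofs after their common Gaussian reduction. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Response to the signal | Fréchet derivative of the polar map, differentiation under the expectation, and integration (I.2, I.7, I.8, J.4) | Two test matrices in (2) |
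| Size of the noise | Extreme-singular-value tails and operator monotonicity of the square root (J.1, I.2) | Second moment of one column |
| Row leverage | Row deletion for the shifted matrix, a further tail bound, and Markov's inequality (J.5) | Inverse Wishart mean |
| Inverse moment | Pseudoinverse-norm bound of Halko et al. (2011) (J.2) | The same mean |

## C PROOF OF MAIN THEORETICAL RESULTS

### C.1 Proof of Theorem 4.1

Put $N=m+r$. By scaling and the orthogonal invariance of the probes, we may assume that $\|S\|_F=1$ and that $S$ is diagonal with entries $\sigma_j$.

**Signal and noise.** Let $g_i=\langle S,R_i\rangle\sim N(0,1)$ and $X_i=R_i-g_iS$. These are jointly Gaussian and uncorrelated, hence independent. With $s=\|g\|_2$,

$$q\widehat S=s\,(sS+X),\qquad X=\sum_{i=1}^q\frac{g_i}{s}X_i.$$

Given $g$, the matrix $X$ is a combination of i.i.d. centered Gaussian matrices whose coefficients have unit Euclidean norm. It therefore has the law of $X_1$ and is independent of $s$. We use three properties of this law:

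- (a) $X$ and $-X$ have the same distribution.
- (b) Each entry satisfies $\mathbb EX_{ij}^2=1-S_{ij}^2\le1$.
- (c) The last $m-r$ rows form a standard Gaussian matrix $W$ that is independent of the first $r$ rows. This holds because $S$ vanishes on the last $m-r$ rows.

**Four expectations.** By (c), $X$ has full column rank almost surely. In the notation (3), we claim that for $j\le r$,

$$\mathbb EP=0,\qquad\mathbb EH_{jj}\le\sqrt N,\qquad\mathbb E(H^{-1})_{jj}\le\frac2{\sqrt N},\qquad\mathbb E\Pi_{jj}\ge\frac34. \tag{7}$$

The first follows from (a). Every symmetric matrix $M$ satisfies $M_{jj}^2\le(M^2)_{jj}$, so (b) gives $(\mathbb EH_{jj})^2\le\mathbb E(X^\top X)_{jj}\le m$, which proves the second.

For the other two, put $k=m-2r-1$. The assumption $m\ge7r$ gives $k\ge m-3r\ge N/2\ge4r$. Since $H^2\succeq W^\top W$, we have $H^{-2}\preceq(W^\top W)^{-1}$, and the latter has mean $I/k$ by Lemma D.1. Thus

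$$\big(\mathbb E(H^{-1})_{jj}\big)^2\le\mathbb E(H^{-2})_{jj}\le\frac1k\le\frac2N.$$

Finally, row $j$ of $X$, written $x_j^\top$, is independent of $W$. Therefore

$$1-\mathbb E\Pi_{jj}=\mathbb E\,x_j^\top H^{-2}x_j\le\mathbb E\,x_j^\top(W^\top W)^{-1}x_j=\frac{\mathbb E\|x_j\|_2^2}k\le\frac rk\le\frac14.$$

**Fixed signal strength.** Condition on $s>0$ and put $t_j=\min\{1,s\sigma_j/\sqrt N\}$. Apply Proposition 3.1 with $D=sS$ and $b_j=t_j/2$, and take expectations using (7):

$$\sum_j\left[\frac38s\sigma_jt_j-\frac14t_j^2\sqrt N\right]\le\mathbb E[\delta\mid s]\le\sum_j\min\left\{4s\sigma_j,\ \frac{4s^2\sigma_j^2}{\sqrt N}\right\}=4s\sum_j\sigma_jt_j.$$

Because $\mathbb EP=0$, the middle term equals $s\,\mathbb E[\langle S,\operatorname{msign}(\widehat S)\rangle\mid s]$. Using $t_j\sqrt N\le s\sigma_j$ on the left and dividing by $s$ yields

$$\frac18\sum_j\sigma_jt_j\ \le\ \mathbb E\big[\langle S,\operatorname{msign}(\widehat S)\rangle\mid s\big]\ \le\ 4\sum_j\sigma_jt_j. \tag{8}$$

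**Averaging.** Write $\lambda=s/\sqrt q$ and $w_j=\sigma_j\sqrt{q/N}$, so that $t_j=\min\{1,\lambda w_j\}$. We have $\mathbb E\lambda^2=1$ and $\lambda\ge q^{-1}\sum_i|g_i|$, so $3/4<\sqrt{2/\pi}\le\mathbb E\lambda\le1$. Moreover,

$$t_j\ge\min\{1,\lambda\}\min\{1,w_j\}\ge(\lambda-\lambda^2/4)\min\{1,w_j\}.$$

Taking expectations here, and using Jensen's inequality for the upper bound, gives

$$\tfrac12\min\{1,w_j\}\le\mathbb Et_j\le\min\{1,w_j\}.$$

Averaging (8) over $s$ now proves (6). □

### C.2 Proof of Theorem 4.3

Normalize and diagonalize $S$ as before, scaling $\nu$ with it. Put $g_i=\sqrt\theta\,y_i\sim N(0,1)$ and $X_i=R_i-\sqrt\theta\,g_iS$. These are again jointly Gaussian and uncorrelated. The estimator is a positive multiple of $sS+X$, where $s=\sqrt\theta\,\|g\|_2$, and $X=\sum_ig_iX_i/\|g\|_2$ is independent of $s$.

Properties (a)–(c) hold, now with entry variances $1-\theta S_{ij}^2\le1$, so (8) is unchanged. The averaging step applies with $\lambda=s/\sqrt{\theta q}$ and $w_j=\sigma_j\sqrt{\theta q/N}$. □

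## D AUXILIARY LEMMA

The following identity is classical (Muirhead, 1982).

**Lemma D.1** (Inverse Wishart mean)**.** *If $W\in\mathbb R^{p\times r}$ has i.i.d. $N(0,1)$ entries and $p\ge r+2$, then $\mathbb E(W^\top W)^{-1}=I_r/(p-r-1)$.*

*Proof.* By the Schur complement formula, $1/[(W^\top W)^{-1}]_{jj}$ is the squared distance from column $j$ to the span of the other $r-1$ columns. This is a $\chi^2_{p-r+1}$ variable, whose reciprocal has mean $1/(p-r-1)$. The off-diagonal entries are integrable because the matrix is positive definite with integrable diagonal. Their means vanish because negating one column preserves the law of $W$. □
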